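# Lower Bounds on Noise Dimension and Query Cost for Black-Box Certification of Image Rotation and Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier against Gaussian blur with a single noise parameter. For rotation and scaling, the TSS framework of Li et al. instead adds Gaussian noise of standard deviation $\sigma$ to every pixel and certifies $O(W^2/\sigma)$ transformed copies of a $W\times W$ image. We ask whether a better smoothing transformation can avoid these costs. We prove two lower bounds, for even $W$ and for certifiers that use the base classifier as a black box.

First, consider arbitrarily small rotations or shrinkings with bilinear, bicubic or Lanczos interpolation. Suppose that the smoothing transformation is piecewise analytic, that its noise has a density, and that it retains more dimensions of the image than it has noise parameters. Then, for almost every image, no certifier can certify any classifier with probability above its own error rate. If pixel noise is added, $\Omega(1/\sigma)$ queries are necessary as $\sigma\to0$. Among such transformations, a lossless one therefore needs one noise parameter per visible pixel value, and that many suffice.

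Second, for bilinear scaling of uniformly random images, we bound the dependence on resolution. A well-conditioned Lipschitz transformation with $k$ parameters, followed by pixel noise with $\sigma\le1$, needs $\tilde\Omega\big(W^2/(\sigma\sqrt{k+1})\big)$ queries, for $k$ up to order $W^2/\log(W/\sigma)$. For bounded $k$, this matches TSS up to logarithmic factors.

## 1 Introduction

Small rotations and rescalings can change the prediction of an image classifier [7]. Randomized smoothing [6] provides guarantees that scale to large networks, and Li et al. [12] extended it to such semantic transformations in their framework TSS.

TSS separates transformations into two classes. A *resolvable* transformation, such as blur, is closed under composition. Noise on its few parameters hides the attack, and one Monte Carlo estimate certifies a whole range of parameters. Interpolated rotation and scaling are only *differentially resolvable*. For them, the procedure TSS-DR perturbs every pixel and certifies a fine grid of transformed images. The price is high. In the ImageNet experiments of [12], certifying rotation takes 2358 seconds per image, against 45 for brightness. It also lowers benign accuracy from 74.4% to 46.2%. Reducing the pixel noise recovers accuracy but requires a finer grid.

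Li et al. point out that their definition leaves the smoothing transformation free, and that additive noise is only one choice. Interpolation error is highly structured, so a few extra parameters might be expected to absorb it.

*Can a low-dimensional smoothing transformation replace pixel noise, or remove the cost of making that noise small?*

We answer both parts negatively for a broad class of schemes. The bounds cover every black-box certifier, including adaptive ones that do not use the Neyman–Pearson lemma. For images of even side, our contributions are the following.

1. We show that a *thin* smoothing scheme admits no certificate against rotation or shrinking, for almost every image. Thin means that the scheme is locally smooth and that its noise usually does not fill the dimensions seen by the classifier. Adding pixel noise $\sigma$ permits certification only at a cost of $\Omega(1/\sigma)$ queries (Theorem 1).
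2. We determine the number of noise parameters needed by a lossless piecewise analytic scheme whose noise has a density. It equals the number of visible pixel values, which exceeds 115,000 for rotation on ImageNet. The same lower bound holds for any resolving transformation in TSS-DR that is locally Lipschitz in its parameter (Corollaries 1 and 2).
3. For bilinear scaling of randomly textured images, we prove a non-asymptotic query bound against well-conditioned Lipschitz schemes (Theorem 2). On uniformly random images, $k$ extra parameters improve on TSS-DR by at most a factor $\sqrt{k+1}$, up to logarithms, for $k$ up to order $W^2/\log(W/\sigma)$.

## 2 Background

**Resolvable transformations.** In [12], a transformation $\psi:\mathcal X\times\mathcal Z\to\mathcal X$ is resolvable if $\psi(\psi(x,\delta),\beta)=\psi(x,\gamma_\delta(\beta))$ for suitable regular maps $\gamma_\delta$. It *resolves* $\phi$ if, for all $x,\alpha,\alpha'$, some $\delta$ satisfies $\phi(x,\alpha)=\psi(\phi(x,\alpha'),\delta)$. Additive noise $\psi(x,\delta)=x+\delta$ resolves every $\phi$.

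**The cost of TSS-DR.** Smooth with $\mathcal N(0,\sigma^2I)$, and suppose that a label has probability at least $p>1/2$ at each of $N$ *anchors* $\phi(x,\alpha_i)$. If every attacked image is at $\ell_2$ distance less than $\sigma\Phi^{-1}(p)$ from an anchor, the label is certified [12, Corollary 2].

Consider bilinear rotation or scaling of an image with values in $[0,1]$, over a fixed range. Each pixel changes at rate $O(W)$, apart from $O(W)$ parameter values at which padding causes a jump. For $\sigma\le1$, therefore, $N=O(W^2/\sigma)$ anchors cover all attacked images within distance $\sigma$. Estimate the probability at each anchor to within $0.04$, and accept if all estimates are at least $0.9$. Since $\Phi^{-1}(0.86)>1$, this gives a certifier with error rate $\eta$ that uses

$$O\Big(\frac{W^2}{\sigma}\log\frac{W}{\sigma\eta}\Big)\tag{1}$$

queries. With probability at least $1-\eta$, it certifies any classifier whose confidence is at least $0.95$ throughout the range. This is the upper bound against which we compare.

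## 3 Threat Model & Overview

Let $W$ be even and $\rho=(W-1)/2$. Pixels lie on the lattice $(\mathbb Z+\frac12)^2$, and the frame $\Omega$ consists of the lattice points in $[-\rho,\rho]^2$. An image with $K$ channels is an element of $\mathcal X=\mathbb R^{K\times\Omega}$, where $K$ is fixed. Norms are Euclidean, and "almost every" refers to Lebesgue measure.

### 3.1 Threat Model and Certification Goal

**Resampled transformations.** We allow the usual separable interpolation kernels.

**Definition 1 (Admissible kernel).** A function $\kappa:\mathbb R\to\mathbb R$ is admissible with integer radius $r\ge1$ if:

- $\kappa(0)=1$, and $\kappa$ vanishes at all other integers and outside $[-r,r]$;
- on each $[j,j+1]$, $j\in\mathbb Z$, it agrees with a function analytic near that interval;
- it is not identically zero on $[r-1,r]$, nor on $[-r,1-r]$.

Bilinear interpolation, bicubic convolution and Lanczos interpolation have admissible kernels. The source of a pixel $p=(u,v)$ is

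$$s_\alpha(p)=(u\cos\alpha+v\sin\alpha,\ v\cos\alpha-u\sin\alpha)\quad\text{or}\quad s_\alpha(p)=(1+\alpha)p,$$

for *rotation* and *shrinking* respectively. The attacked image is visible on a nonempty window $V\subset\Omega$ and is black elsewhere. For $p\in V$ and small $\alpha>0$, it is given channel by channel by

$$\phi(x,\alpha)(p)=\sum_{q}\kappa\big(s_\alpha(p)_1-q_1\big)\,\kappa\big(s_\alpha(p)_2-q_2\big)\,x(q).\tag{2}$$

We require that, for small $\alpha>0$, all lattice points $q$ with $\|s_\alpha(p)-q\|_\infty<r$ lie in $\Omega$. We write $D=K|V|$ and regard $\phi(x,\alpha)$ as a vector in $\mathbb R^D$.

Both interpolated transformations of [12] have this form, with the bilinear kernel. For rotation, $V$ is the open disc of radius $\rho$. For scaling by a factor slightly below 1, $V$ is the frame without its outer ring.

**Smoothing schemes.** A scheme maps its input $y$ to

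$$F(y,\varepsilon)+\sigma\xi\in\mathbb R^m.$$

Here $F$ is a Borel map, and $\varepsilon\in\mathbb R^k$ is a random parameter whose law may depend measurably on $y$. The *pixel noise* $\xi\sim\mathcal N(0,I_m)$ is independent of $\varepsilon$. We allow $k=0$ and $\sigma=0$, and we write $\beta$ for a value of $\varepsilon$. A base classifier is a Borel map $h$ from $\mathbb R^m$ to a set of at least two labels. The smoothed classifier $g(y)$ returns the most probable value of $h$ on the output of the scheme.

**Certification goal.** A *certifier* knows $x$, the scheme and a set $\mathcal S$ of attack parameters. It evaluates $h$ at $Q$ adaptively and randomly chosen points, with $Q$ finite almost surely. It then abstains or certifies that $g(\phi(x,\alpha))$ equals a given label, say 1, for all $\alpha\in\mathcal S$. It is *$\eta$-sound* if it certifies with probability at most $\eta$ for every $h$ that makes this claim false.

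**Challenges.** A lower bound must overcome two difficulties.

- **(C1)** The scheme is free to be nonlinear, input-dependent and unrelated to the attack. Showing that rotations fail to compose is therefore not enough.
- **(C2)** The attack traces only a curve. A few noise directions could cover that curve for any one image, so we must show that one scheme cannot do this for most images.

### 3.2 Overview

Section 4 reduces query bounds to recovering the attack parameter from one smoothed sample. For (C1) and (C2), we use the fact that the attacked image does not determine the original. The scheme must hide the attack for all originals consistent with its input.

In Section 5, the unknown values lie just outside the window. The noise must cover the directions in which they enter, and then the Lie brackets of those directions with the attack, which reach every pixel. In Section 6, shrinking discards a constant fraction of the image's dimensions, and this gives a quantitative bound.

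## 4 A General Query Lower Bound

The following lemma is the standard argument of hiding a modification where an algorithm is unlikely to look. It applies to any attack and any scheme.

**Lemma 1.** Fix $x$. Let $\nu$ be a probability measure on $\mathcal S$, and let $\mathcal B_\alpha\subset\mathbb R^m$ be the sections of a Borel set. Suppose that:

- for $\nu$-almost every $\alpha$, the output of the scheme on $\phi(x,\alpha)$ lies in $\mathcal B_\alpha$ with probability greater than $1/2$;
- $\nu\{\alpha:z\in\mathcal B_\alpha\}\le\omega$ for every $z\in\mathbb R^m$.

Then every $\eta$-sound certifier satisfies, for every $h$,

$$\Pr[\text{certify}]\le\eta+\omega\,\mathbb E[Q].$$

If $\omega=0$, the bound is $\eta$.

The conclusion holds for every base classifier, including the constant one. Better training therefore cannot avoid it. The proof is in Appendix A.

## 5 Low-Dimensional Smoothing of Rotation and Scaling

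Write $D_yF$ and $D_\beta F$ for the partial Jacobians of $F$, and $DF$ for the full Jacobian.

**Definition 2 (Thin scheme).** A point $(y,\beta)$ is *thin* if $F$ is $C^\infty$ near it, $\operatorname{rank}D_\beta F$ is constant near it, and $\operatorname{rank}DF>\operatorname{rank}D_\beta F$ there. A scheme is *thin* if $\varepsilon$ has a density for each $y$ and, for almost every $y\in(0,1)^D$, the point $(y,\varepsilon)$ is thin with probability greater than $1/2$.

At a thin point, some change of the input moves the output in a direction in which the noise cannot move it. The definition does not involve $\sigma$.

Call $F$ *piecewise analytic* if it is real analytic on an open set of full measure. The rank of $D_\beta F$ is then locally constant on an open set of full measure. Such a scheme is thin whenever $\varepsilon$ has a density and $\operatorname{rank}D_yF>k$ almost everywhere. Examples include random changes of brightness and contrast, and resampling by a random angle.

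**Theorem 1.** Let $\phi$ be rotation or shrinking with an admissible kernel, as in Section 3.1, and let $\mathcal S$ contain $(0,\theta)$ for some $\theta>0$. Fix $F$ and the law of $\varepsilon$, forming a thin scheme. For almost every $x\in[0,1]^{K\times\Omega}$ there is $C<\infty$ with the following property. For every $\sigma\ge0$, every $\eta$-sound certifier and every base classifier,

$$\Pr[\text{certify}]\le\eta+C\sigma\,\mathbb E[Q].$$

For $\sigma=0$ the bound is $\eta$, whatever the number of queries.

Against a resolvable attack, a thin scheme can certify with a number of queries independent of $\sigma$. Theorem 1 shows that no thin scheme achieves this for rotation or shrinking. The factor $1/\sigma$ in (1) is thus unavoidable for these schemes. The proof is in Appendix B.

### 5.1 The Number of Noise Parameters

Call $F$ *lossless* if $D_yF$ is injective almost everywhere.

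**Corollary 1.** Let $\mathcal S=(0,\theta)$, with $\theta$ small enough that (2) applies. Consider lossless piecewise analytic schemes with $\sigma=0$ whose noise has a density. If $k<D$, then for almost every $x\in[0,1]^{K\times\Omega}$ no $\eta$-sound certifier certifies any classifier with probability above $\eta$. With $k=D$, some such scheme has a certifier that certifies the constant classifier at every $x$, for any $\eta>0$.

The first part holds because these schemes are thin. For the second, take $F(y,\beta)=y+\beta$ with Gaussian noise and apply TSS-DR. Finitely many anchors suffice, since (2) is Lipschitz in $\alpha$.

For rotation on ImageNet, $D\ge3\pi(111.5-1/\sqrt2)^2>115{,}000$. For resolving transformations, the same count holds under weaker regularity.

**Corollary 2.** Let $\psi:\mathcal X\times\mathcal Z\to\mathcal X$ be resolvable and locally Lipschitz in its parameter, with $\mathcal Z\subset\mathbb R^k$. If $\psi$ resolves rotation or shrinking on some interval $(0,\theta)$, then $k\ge D$.

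**Remark 1.** Interpolation alone does not force this conclusion. Let $P$ be the cyclic shift by one column. Horizontal translation by $\alpha\in[0,1/2)$ with linear interpolation is the matrix $I+\alpha(P-I)$. The logarithm series converges and gives a circulant matrix with zero row sums. This attack is therefore resolved by the additive transformation

$$\psi(x,\beta)=\exp\Big(\sum_{j=1}^{W-1}\beta_j(P^j-I)\Big)x,$$

which has only $W-1$ parameters. The difference is that a cyclic shift brings in no unseen pixels.

## 6 Dependence on the Resolution

The constant in Theorem 1 is not explicit. For scaling, we now obtain a bound in terms of $W$, $k$ and $\sigma$.

Let $T_\lambda$ be bilinear scaling by the factor $1/\lambda$, as defined in [12]. For $p\in\Omega$, the value $(T_\lambda x)(p)$ is the bilinear interpolant of $x$ at $\lambda p$ if $\lambda p\in[-\rho,\rho]^2$, and zero otherwise. The scheme now receives the whole frame.

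**Definition 3 (Well-conditioned scheme).** Let $\Gamma,\Lambda\ge1$. A scheme is $(\Gamma,\Lambda,d_0)$-conditioned if $\Pr[\|\varepsilon\|\le1]\ge3/4$ for every input, and the following hold for $y,y'\in[0,1]^{K\times\Omega}$ and $\beta,\beta'$ in the unit ball.

1. $\|F(y,\beta)-F(y,\beta')\|\le\Gamma\|\beta-\beta'\|$.
2. There is a subspace $Y_\beta$ of codimension at most $d_0$, depending only on $\beta$, such that $\|F(y,\beta)-F(y',\beta)\|\ge\|y-y'\|/\Lambda$ whenever $y-y'\in Y_\beta$.

No differentiability is required. The scheme may discard $d_0$ dimensions of the image, but it must not contract the others too much. Without some restriction of this kind, a scheme could erase its input and be trivially robust.

**Theorem 2.** Let $I\subset(1,3/2)$ be a closed interval of positive length. There is $c>0$, depending only on $I$ and $K$, such that the following holds for all even $W\ge1/c$. Take a $(\Gamma,\Lambda,cW^2)$-conditioned scheme with $k$ parameters and $0<\sigma\le1$, and put

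$$L=(k+1)\log(3\Gamma W^2/\sigma).$$

Let $x$ be uniform on an axis-parallel cube of side $a$ contained in $[0,1]^{K\times\Omega}$. Suppose that

$$L\le cW^2\qquad\text{and}\qquad\Lambda\sigma\sqrt L\le caW.$$

Then, with probability at least $1-e^{-cW^2}$ over $x$, every $\eta$-sound certifier for $\{T_\lambda x:\lambda\in I\}$ satisfies, for every base classifier,

$$\Pr[\text{certify}]\le\eta+\frac{\Lambda\sigma\sqrt L}{c\,a\,W^2}\,\mathbb E[Q].$$

The image may be any fixed picture plus independent texture of amplitude $a$, provided its values stay in $[0,1]$. For $a=1$, bounded $\Lambda$ and polynomial $\Gamma$, success with probability $\eta+\Omega(1)$ requires

$$\mathbb E[Q]=\Omega\left(\frac{W^2}{\sigma\sqrt{(k+1)\log(W/\sigma)}}\right).$$

For bounded $k$ this matches (1) up to logarithmic factors. Saving a factor $W^{\delta}$ requires roughly $W^{2\delta}$ parameters, for $0<\delta<1$.

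The proof, in Appendix C, finds a subspace of dimension $\Omega(W^2)$ that one scale erases and a nearby scale reveals. The noise parameters have too little metric entropy to imitate a random vector from that subspace.

### 6.1 Discussion

The results have four limits.

- They concern black-box certifiers. Verifiers that inspect the network, such as [2], are not covered.
- They allow a scheme to compress the image to a few features and add noise to all of them. Such a scheme is not thin, and we do not bound its accuracy.
- Theorem 1 excludes a null set of images. It makes no claim about a particular 8-bit image, or about images that are exactly black outside the window.
- Theorem 2 covers scaling only, and its constant $c$ is small. We have not proved an analogous bound for rotation.

## 7 Related Work

**Certification under interpolation.** The closest works are TSS [12] and Fischer et al. [8]. Both observe that interpolated transformations do not compose, and both absorb the error with pixel noise. Fischer et al. describe smoothing over the angle alone as a heuristic. Theorem 1 shows that, for almost every image, no black-box analysis can make it rigorous. They also reason about the set of originals consistent with an attacked image, which they use for certification and we use for lower bounds.

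GSmooth [9] adds noise of the same dimension as the data, which its proof needs in order to make a Jacobian invertible. Korzh et al. [10] restrict their method to resolvable transformations, noting that the smoothing density may otherwise lose differentiability as $\sigma\to0$. TPC [5] carries the anchor method over to point clouds. DeformRS [1] uses few noise parameters, but it certifies shifts of the smoothing parameter applied to the clean image, which is a different goal. To our knowledge, no earlier work proves that high-dimensional noise is necessary for interpolated attacks, or bounds the query cost over a class of smoothing transformations.

**Limits of randomized smoothing.** Blum et al. [3], Kumar et al. [11] and Yang et al. [15] bound the magnitude of additive noise needed for $\ell_p$ balls. Their obstruction comes from the high dimension of the threat set. Our threat set is a curve, and we bound the dimension of the noise.

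**Controllability.** Our use of Lie brackets follows geometric control theory [14], and the invariant-subspace condition in Lemma 2 is a form of Kalman's rank condition. Its proof propagates supports in the spirit of the zero-forcing criterion of Burgarth and Giovannetti [4].

## 8 Conclusion

For black-box certification of interpolated rotation and shrinking, thin smoothing cannot replace pixel noise or remove the $1/\sigma$ cost of reducing it. For bilinear scaling of uniformly random images, TSS-DR is optimal up to logarithms among well-conditioned schemes with a bounded number of extra parameters. The optimal dependence on resolution for rotation remains open.

---

**Appendix A** proves the general query bound. **Appendix B** proves Theorem 1 and Corollary 2. **Appendix C** proves Theorem 2.

## A Proof of the General Query Bound

*Proof of Lemma 1.* Let $h_\alpha$ equal label 2 on $\mathcal B_\alpha$ and agree with $h$ elsewhere. For $\nu$-almost every $\alpha$, its smoothed classifier predicts 2 at $\phi(x,\alpha)$. Hence $h_\alpha$ is certified with probability at most $\eta$.

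Fix the certifier's randomness and run it on $h$. Draw $\alpha\sim\nu$ independently. The probability that one of the $Q$ queries lies in $\mathcal B_\alpha$ is at most $\omega Q$. If none does, the run on $h_\alpha$ is identical. Averaging gives the bound. When $\omega=0$, this argument needs only that $Q$ is finite. ∎

## B Proofs for Low-Dimensional Smoothing

Split an image as $x=(x_V,t)$, where $t$ contains the values outside $V$, and write

$$\phi(x,\alpha)=A(\alpha)x_V+B(\alpha)t.$$

For a lattice point $p=(u,v)$, define a point of $\mathbb Z^2$ by

$$\gamma(p)=p+\tfrac12(\operatorname{sgn}v,-\operatorname{sgn}u)\quad\text{for rotation},\qquad \gamma(p)=p+\tfrac12(\operatorname{sgn}u,\operatorname{sgn}v)\quad\text{for shrinking}.$$

Both maps are injective. This is immediate for shrinking. For rotation, $\gamma$ translates the four quadrants into the disjoint sets $\{i\ge1,j\ge0\}$, $\{i\le0,j\ge1\}$, $\{i\le-1,j\le0\}$ and $\{i\ge0,j\le-1\}$.

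Since $u,v\ne0$, we can choose $J=(0,\alpha_0)\subset(0,\theta)$ so that $s_\alpha(p)$ lies in the open unit square centred at $\gamma(p)$ for all $p\in V$ and $\alpha\in J$. Pixel $p$ then reads only the points $q$ with $\|q-\gamma(p)\|_\infty\le r-\frac12$. We call these points its *stencil*.

The matrices $A$ and $B$ are analytic on $J$. They extend analytically across 0, with $A(0)=I$ and $B(0)=0$. We shrink $J$ so that $A(\alpha)$ is invertible and all stencils lie in $\Omega$.

### B.1 Auxiliary Lemmas

**Lemma 2.** Let $\mathcal C\subset\mathbb R^D$ be a subspace such that $A(\alpha)\mathcal C\subset\mathcal C$ and $\operatorname{range}B(\alpha)\subset\mathcal C$ for all $\alpha\in J$. Then $\mathcal C=\mathbb R^D$.

*Proof.* Suppose that $\mathcal C^\perp\ne0$. Let $\Sigma\subset V$ be the set of pixels at which some $w\in\mathcal C^\perp$ is nonzero in some channel. For $w\in\mathcal C^\perp$, we have $A(\alpha)^\top w\in\mathcal C^\perp$ and $B(\alpha)^\top w=0$. Thus the transpose of (2), applied to $w$, vanishes outside $\Sigma$.

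Let $i_0$ be the maximum of $\gamma(p)_1$ over $\Sigma$. Among the pixels attaining it, let $p^+$ maximize $\gamma(p)_2$ and let $p^-$ minimize it. Consider the stencil corners

$$q^\pm=\gamma(p^\pm)+(r-\tfrac12)(1,\pm1).$$

If the stencil of $p\in\Sigma$ contains $q^+$, then $\gamma(p)\ge\gamma(p^+)$ in both coordinates. By maximality and injectivity, $p=p^+$. In the same way, $p^-$ is the only pixel of $\Sigma$ whose stencil contains $q^-$.

The weight with which $p^\pm$ reads $q^\pm$ is a product of two values of $\kappa$ on its outermost intervals. Both coordinates of $s_\alpha(p^\pm)$ are nonconstant analytic functions of $\alpha$. By admissibility, the weight is therefore nonzero for some $\alpha\in J$. Applying the transpose of (2) to a vector $w\in\mathcal C^\perp$ that is nonzero at $p^\pm$ shows that $q^\pm\in\Sigma$.

It follows that

$$i_0\ge\gamma(q^\pm)_1\ge q^\pm_1-\tfrac12=i_0+r-1.$$

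Hence $r=1$ and $\gamma(q^\pm)_1=i_0$. We also have $\gamma(q^+)_2\ge q_2^+-\frac12=\gamma(p^+)_2$, so $q^+=p^+$ by maximality and injectivity. Likewise $q^-=p^-$. Thus

$$\gamma(p^\pm)-p^\pm=-\tfrac12(1,\pm1).\tag{3}$$

In particular, $p^+$ and $p^-$ lie in the same column, and $p^+_2>p^-_2$.

For rotation, the second coordinate of $\gamma(p)-p$ depends only on the column, which contradicts (3). For shrinking, (3) gives $p^+_2<0<p^-_2$, which is also a contradiction. ∎

Let $\mathcal U$ be the set of thin points, which is open. For a given image $x$, write $G(\alpha,\beta)=F(\phi(x,\alpha),\beta)$.

**Lemma 3.** For almost every $(x,\alpha,\beta)\in\mathcal X\times J\times\mathbb R^k$ such that $(\phi(x,\alpha),\beta)\in\mathcal U$, we have $\partial_\alpha G\notin\operatorname{range}D_\beta G$.

*Proof.* Put $M=A'A^{-1}$ and $P=B'-MB$. If $y=\phi(x,\alpha)$, then $\partial_\alpha\phi(x,\alpha)=X_{\alpha,t}(y)$, where

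$$X_{\alpha,t}(y)=M(\alpha)y+P(\alpha)t.$$

For $(y,\beta)\in\mathcal U$, define

$$\mathcal V(y,\beta)=\{v\in\mathbb R^D:D_yF\,v\in\operatorname{range}D_\beta F\}.$$

By thinness, this is a proper subspace. The conclusion of the lemma fails exactly when $X_{\alpha,t}(y)\in\mathcal V(y,\beta)$. Let $E$ be the set of $(y,\beta)\in\mathcal U$ at which this membership holds for all $(\alpha,t)$.

If $(y,\beta)\in\mathcal U\setminus E$, the pairs $(\alpha,t)$ satisfying the membership lie in the zero set of a nonzero analytic function on a connected domain. They form a null set. The change of variables $(x_V,t,\alpha,\beta)\mapsto(y,t,\alpha,\beta)$ is a diffeomorphism. By Fubini's theorem, it therefore suffices to show that $E$ is null.

Call a smooth vector field $X$ on $\mathbb R^D$ *absorbed* if $X(y)\in\mathcal V(y,\beta)$ for almost every $(y,\beta)\in E$. Absorbed fields form a vector space that contains every $X_{\alpha,t}$.

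We claim that this space is closed under Lie brackets. Lift $X$ to the field

$$\tilde X=\big(X,\ -(D_\beta F)^+D_yF\,X\big)$$

on $\mathcal U$. The pseudoinverse is smooth because the rank is locally constant. If $X$ is absorbed, the directional derivative $\tilde XF$ vanishes almost everywhere on $E$.

A smooth scalar function has zero gradient almost everywhere on its zero set, because the zeros with nonzero gradient form a hypersurface. For absorbed $X$ and $Y$, it follows that $\tilde Y\tilde XF$ and $\tilde X\tilde YF$ vanish almost everywhere on $E$. So does $[\tilde X,\tilde Y]F$. The $y$-component of $[\tilde X,\tilde Y]$ is $[X,Y]$, since $X$ and $Y$ do not depend on $\beta$. Hence $[X,Y]$ is absorbed, which proves the claim.

Let $\mathcal C\subset\mathbb R^D$ be the space of absorbed constant fields. It contains $P(\alpha)t=X_{\alpha,t}-X_{\alpha,0}$. It is invariant under $M(\alpha)$, because the bracket of a constant field $v$ with $X_{\alpha,0}$ is $M(\alpha)v$.

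Now $A'=MA$ and $B'=MB+P$. For $v\in\mathcal C$ and any $t$, the classes of $A(\alpha)v$ and $B(\alpha)t$ in $\mathbb R^D/\mathcal C$ therefore solve a homogeneous linear differential equation with initial value zero. Both classes vanish on $J$, and Lemma 2 gives $\mathcal C=\mathbb R^D$.

Applying this to a basis shows that $\mathcal V(y,\beta)=\mathbb R^D$ almost everywhere on $E$. Since $\mathcal V$ is a proper subspace throughout $\mathcal U$, the set $E$ is null. ∎

### B.2 Proof of Theorem 1

For $x\in(0,1)^{K\times\Omega}$, define

$$\mathcal G=\{(\alpha,\beta)\in J\times\mathbb R^k:(\phi(x,\alpha),\beta)\in\mathcal U,\ \partial_\alpha G\notin\operatorname{range}D_\beta G\}.$$

This set is open. For all sufficiently small $\alpha$, we have $\phi(x,\alpha)\in(0,1)^D$. Since $A(\alpha)$ is invertible, the preimage of a null set under $(x,\alpha)\mapsto\phi(x,\alpha)$ is null. Combine these facts with Definition 2, Lemma 3 and the existence of a noise density. For almost every $x$, they give

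$$\Pr[(\alpha,\varepsilon)\in\mathcal G]>\tfrac12\quad\text{for almost every sufficiently small }\alpha,\tag{4}$$

where $\varepsilon$ has the law used at the input $\phi(x,\alpha)$. Fix such an $x$.

Near any point of $\mathcal G$, the Jacobian $DG$ has constant rank, and every vector in its kernel has zero $\alpha$-component. By the constant rank theorem, there are local coordinates in which $G(b,b')=(b,0)$. In these coordinates, $\alpha$ depends only on $b$. Thus $\alpha$ is locally a smooth function of $G(\alpha,\beta)$. After multiplying by a cutoff, we obtain a Lipschitz function $\pi:\mathbb R^m\to\mathbb R$ with $\pi(G(\alpha,\beta))=\alpha$ on a neighbourhood of the point.

Cover $\mathcal G$ by countably many such neighbourhoods $O_i$, with functions $\pi_i$. By (4), there are $n$ and $\delta>0$ such that

$$J'=\{\alpha\in J:\Pr[(\alpha,\varepsilon)\in O_1\cup\dots\cup O_n]\ge\tfrac12+\delta\}$$

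has positive measure. Let $\Lambda_0$ be a common Lipschitz constant of $\pi_1,\dots,\pi_n$, and choose $R$ with $\Pr[\|\xi\|>R]<\delta$. Set

$$\mathcal B_\alpha=\{z:|\pi_i(z)-\alpha|\le\Lambda_0R\sigma\text{ for some }i\le n\}.$$

For $\alpha\in J'$, the output $G(\alpha,\varepsilon)+\sigma\xi$ lies in $\mathcal B_\alpha$ with probability greater than $1/2$. Each $z$ belongs to $\mathcal B_\alpha$ for a set of $\alpha$ of measure at most $2n\Lambda_0R\sigma$. Apply Lemma 1 with $\nu$ uniform on $J'$. The constant $C=2n\Lambda_0R/|J'|$ does not depend on $\sigma$, the certifier or $h$. ∎

### B.3 Proof of Corollary 2

Identify $\mathbb R^D$ with the images that are black outside $V$. Put $O(y)=\psi(y,\mathcal Z)$, and write $y\sim y'$ if $O(y)=O(y')$.

For $\alpha,\alpha'\in J$, we have $\phi(x,\alpha)\in O(\phi(x,\alpha'))$. Resolvability then gives $O(\phi(x,\alpha))\subset O(\phi(x,\alpha'))$. By symmetry, $\phi(x,\alpha)\sim\phi(x,\alpha')$. Every $y\in\mathbb R^D$ is an attacked image, so we also have $y\in O(y)$.

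With $Z=A(\alpha)A(\alpha')^{-1}$, the equivalence above reads

$$y\sim Zy+\big(B(\alpha)-ZB(\alpha')\big)t\qquad\text{for all }y,t.\tag{5}$$

Let $\mathcal C$ be the subspace of vectors $v$ such that $y\sim y+sv$ for all $y\in\mathbb R^D$ and $s\in\mathbb R$. Comparing (5) with its case $t=0$, and using that $Z$ is invertible, shows that $\mathcal C$ contains the range of $B(\alpha)-ZB(\alpha')$. For $v\in\mathcal C$,

$$Zy+sZv\sim y+sv\sim y\sim Zy,$$

so $Z\mathcal C\subset\mathcal C$. Letting $\alpha'\to0$ gives the hypotheses of Lemma 2, and hence $\mathcal C=\mathbb R^D$.

Consequently $O(0)\supset\mathbb R^D$. A locally Lipschitz image of a subset of $\mathbb R^k$ has Hausdorff dimension at most $k$, so $k\ge D$. ∎

## C Proofs for the Dependence on Resolution

### C.1 Auxiliary Lemma

**Lemma 4.** Let $I=[\lambda_0,\lambda_1]\subset(1,3/2)$ with $\lambda_0<\lambda_1$. There are $c_1>0$ and $\delta\in(0,\lambda_1-\lambda_0]$ such that the following holds for all sufficiently large even $W$. For distinct $\lambda,\lambda'\in[\lambda_0,\lambda_0+\delta]$, there is a subspace $H\subset\ker T_\lambda$ with $\dim H\ge c_1W^2$ and

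$$\|T_{\lambda'}v\|\ge c_1\min\{1,W|\lambda-\lambda'|\}\,\|v\|\qquad\text{for all }v\in H.$$

*Proof.* On each channel, $T_\lambda=R_\lambda\otimes R_\lambda$. Here $(R_\lambda v)(u)=\tilde v(\lambda u)$ for $|\lambda u|\le\rho$, where $\tilde v$ is the piecewise linear interpolant of $v$, and the other entries are zero. All interpolants below are supported in $[0,W/4]$, so padding plays no role.

Choose an integer $\ell$ with $(\ell+1)/\lambda_0+1<\ell$, and choose $\delta\le1/(4(\ell+2))$. Put $\tau=|1/\lambda-1/\lambda'|$, so that $|\lambda-\lambda'|/3\le\tau\le\delta$. Write $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$.

*One kernel vector.* If $v$ is supported on $\ell$ consecutive pixels, then $\tilde v$ vanishes outside an open interval $U$ of length $\ell+1$. This interval contains fewer than $\ell$ points of $\lambda(\mathbb Z+\frac12)$. Some nonzero such $v$ therefore satisfies $R_\lambda v=0$. Take one whose support is minimal under inclusion, and normalize it so that $v_i=1=\|v\|_\infty$ for some pixel $i$.

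There is a point $t'=\lambda'u'\in U$, with $u'\in\mathbb Z+\frac12$, such that $|t'-i|\le3/4$. Assume that $t'\ge i$, as the other case is symmetric. There are two possibilities.

- The interval $(i,i+1)$ contains a sample point $\lambda u$. Then $\tilde v$ falls linearly from 1 at $i$ to 0 at $\lambda u$, so its slope on $[i,i+1]$ has modulus at least 1. As $u-u'$ is an integer,
$$|\tilde v(t')|\ge|t'-\lambda u|\ge|t'/\lambda-u|\ge\langle t'/\lambda-t'/\lambda'\rangle=\langle\tau t'\rangle.$$
- It contains no sample point. Then deleting the entries of $v$ to the right of $i$ gives another kernel vector. By minimality $v_{i+1}=0$, and so $\tilde v(t')\ge1/4$.

In either case,

$$\|R_{\lambda'}v\|\ge\min\Big\{\tfrac14,\ \inf_{t\in U}\langle\tau t\rangle\Big\}.\tag{6}$$

*Many kernel vectors.* Put $\vartheta=\min\{1,\tau W\}/24$ and $X=\tau W/4$, so that $X\ge6\vartheta$. The set $\{s\in[0,X]:\langle s\rangle<\vartheta\}$ has measure at most $X/4$. Indeed, its measure is at most $\vartheta$ if $X\le1-\vartheta$, and at most $2\vartheta(X+1)\le X/4$ otherwise.

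Thus $\{t\in[0,W/4]:\langle\tau t\rangle\ge\vartheta\}$ has measure at least $3W/16$ and at most $X+1$ components. Every interval of length $\ell+2$ in it contains an interval $U$ of the kind above. For large $W$, the number of disjoint intervals $U$ that it contains is at least

$$\frac{3W}{16(\ell+2)}-\frac{\tau W}{4}-1\ge\frac{W}{16(\ell+2)}.$$

The corresponding kernel vectors have disjoint supports and norms at most $\sqrt\ell$. Their images under $R_{\lambda'}$ have disjoint supports and, by (6), norms at least $\vartheta$. On their span $H_1$, we therefore have $R_\lambda=0$ and $\|R_{\lambda'}v\|\ge\vartheta\|v\|/\sqrt\ell$.

*The second coordinate.* Let $H_2$ be spanned by the unit vectors of every second pixel in $[1,W/4-1]$. For large $W$, its dimension is at least $W/16$. The images of these vectors under $R_{\lambda'}$ have disjoint supports, and each has an entry of at least $1/4$. So $\|R_{\lambda'}v\|\ge\|v\|/4$ on $H_2$.

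Take $H=H_1\otimes H_2$ in one channel. Then $T_\lambda H=0$. Singular values multiply under tensor products, so $\|T_{\lambda'}v\|\ge\vartheta\|v\|/(4\sqrt\ell)$ on $H$. This gives the lemma. ∎

### C.2 Proof of Theorem 2

Take $c_1$ and $\delta$ from Lemma 4, and write $d=KW^2$. We choose $c_2\in(0,1]$ below in terms of $c_1,\delta,K$. We then take $c\le\min\{c_1/6,\ c_2/2\}$, small enough that Lemma 4 applies for $W\ge1/c$.

**Candidate scales.** Put

$$N=\Big\lfloor\frac{c_2aW^2}{\Lambda\sigma\sqrt L}\Big\rfloor,\qquad\Delta=6\sigma\sqrt L.$$

The hypothesis $\Lambda\sigma\sqrt L\le caW$ gives $N\ge W$. We also have $N\le W^2/\sigma$. Choose $N$ scales $\mu_1,\dots,\mu_N$ in $[\lambda_0,\lambda_0+\delta]$ with pairwise distances at least $\delta/N$. For each ordered pair of distinct scales, Lemma 4 gives a subspace on which the first scaling vanishes and the second multiplies norms by at least

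$$s=c_1\delta W/N.$$

Let $\mathcal N$ be a $(\sigma/\Gamma)$-net of the unit ball of $\mathbb R^k$, contained in that ball, with $|\mathcal N|\le(3\Gamma/\sigma)^k$. Then $2N|\mathcal N|\le e^L$. Define

$$z_{i,b}=F(T_{\mu_i}x,b),\qquad 1\le i\le N,\quad b\in\mathcal N.$$

**Separation.** Fix $i\ne j$ and $b,b'\in\mathcal N$. Let $H$ be the subspace for the pair $(\mu_i,\mu_j)$, and put

$$H'=\{v\in H:T_{\mu_j}v\in Y_{b'}\}.$$

Its dimension $n$ satisfies $n\ge(c_1-c)W^2\ge c_1W^2/2$.

As $x$ varies within a coset of $H'$ inside the cube, $z_{i,b}$ stays constant. By Definition 3, the map $x\mapsto z_{j,b'}$ multiplies distances there by at least $s/\Lambda$. The points of the coset with $\|z_{i,b}-z_{j,b'}\|<\Delta$ therefore lie in a ball of radius

$$R=\frac{2\Delta\Lambda}{s}\le\frac{12c_2\,aW}{c_1\delta}.$$

That ball has $n$-dimensional volume at most $(2\pi e/n)^{n/2}R^n$.

The projection of the cube onto $(H')^\perp$ is a zonotope. Its volume is $a^{d-n}$ times the sum of the absolute values of the maximal minors of the projection matrix, written in an orthonormal basis of $(H')^\perp$ [13]. The squares of these minors sum to 1 by the Cauchy–Binet formula. By Cauchy–Schwarz, the volume is at most

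$$a^{d-n}\binom dn^{1/2}\le a^{d-n}(ed/n)^{n/2}.$$

Fubini's theorem now gives

$$\Pr_x\big[\|z_{i,b}-z_{j,b'}\|<\Delta\big]\le\Big(\frac{e\sqrt{2\pi d}\,R}{an}\Big)^n\le\Big(\frac{24e\sqrt{2\pi K}\,c_2}{c_1^2\delta}\Big)^n.$$

Choose $c_2$ so that the last base is at most $1/e$. There are at most $e^{2L}$ choices of $(i,b,j,b')$. With probability at least

$$1-e^{2L-c_1W^2/2}\ge1-e^{-cW^2},$$

all points $z_{i,b}$ and $z_{j,b'}$ with $i\ne j$ are therefore at distance at least $\Delta$. Fix such an $x$.

**Recovering the scale.** Let $\mathcal B_i$ be the set of points strictly closer to $\{z_{i,b}\}_b$ than to $\{z_{j,b'}\}_{j\ne i,\,b'}$. These sets are disjoint.

Apply the scheme to $T_{\mu_i}x$, and condition on a value of $\varepsilon$ in the unit ball. For some $b\in\mathcal N$, the output is $z_{i,b}+w+\sigma\xi$ with $\|w\|\le\sigma$. Fix $j\ne i$ and $b'$, and let $\hat e$ be the unit vector from $z_{i,b}$ towards $z_{j,b'}$. The output can be at least as close to $z_{j,b'}$ as to $z_{i,b}$ only if

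$$\xi\cdot\hat e\ge\frac{\Delta}{2\sigma}-1\ge2\sqrt L,$$

where we used $L\ge1$. This event has probability at most $e^{-2L}$. A union bound over at most $e^L/2$ points gives failure probability at most $e^{-L}/2<1/5$.

The output thus lies in $\mathcal B_i$ with probability at least $\frac34\cdot\frac45>\frac12$. Apply Lemma 1 with $\nu$ uniform on the $N$ scales and

$$\omega=\frac1N\le\frac{2\Lambda\sigma\sqrt L}{c_2aW^2}\le\frac{\Lambda\sigma\sqrt L}{c\,a\,W^2}.$$

This proves the theorem. ∎
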